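\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}_R}
\newcommand{\E}{\mathbb{E}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\MisCov}{\overline{\mathrm{MisCov}}}
\newcommand{\Reg}{\overline{\mathrm{Reg}}}

\begin{document}

\title{Coverage of Mirror Online Conformal Prediction via a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Intermittent mirror online conformal prediction (IM-OCP) calibrates a predictor from occasional feedback while making use of a prior on the scores.
Wang, Zecchin, and Simeone showed that its expected miscoverage rate approaches the target on every data sequence.
Like the standard proof for decaying step sizes, theirs first bounds the thresholds and then recovers the error count through summation by parts.
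This letter proves the same theorem with one short induction.
The importance-weighted excess of errors, multiplied by the current step size, is the difference of two points, and neither point can leave a fixed interval.
The argument uses no summation by parts, and no property of the mirror map other than monotonicity.
It implies the original bound and gives a constant that does not depend on the prior.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ prediction} set is useful for sequential decision-making only if one knows how often it misses the true label.
\emph{Online conformal prediction} (OCP) controls this frequency with no statistical model of the data, by raising a threshold after each miss and lowering it otherwise.

The first such scheme, \emph{adaptive conformal inference} (ACI) \cite{gibbs}, has a constant step size, and its coverage follows at once from the boundedness of the iterates.
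Decaying step sizes were treated in \cite{abb}, at the price of a second stage based on summation by parts.
Importance weights were added in \cite{zhao} to account for missing feedback.
Wang, Zecchin, and Simeone \cite{wzs} then proposed \emph{intermittent mirror OCP} (IM-OCP), which encodes a prior in a mirror map.
Their main theorem \cite[Theorem 1]{wzs} is a coverage guarantee.
Its proof has the two stages of \cite{abb}, along with strong convexity and smoothness estimates that connect the primal and dual spaces.

The simplest earlier proof of a bound of this kind known to us is that of \cite{abb}.
The same two stages appear in recent work on \emph{gradient equilibrium} \cite[Sec.~3]{rzt}, a generalization of coverage introduced in \cite{ajt} for gradient and mirror descent.
A different route derives coverage from a linearized regret bound by Fenchel duality \cite{ldo}.

Table~\ref{tab:com} compares the ingredients of the closest proofs with those needed here. The contributions are as follows.

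\noindent $\bullet$ \textit{A one-stage proof:}
We add to the elementary induction that bounds the dual iterate one more point, which the update leaves in place.
This costs one line, and it replaces the entire second stage.
The full proof of \cite[Theorem 1]{wzs} consists of Appendices~\ref{app:lemma} and \ref{app:cov}, and it invokes no outside result.

\noindent $\bullet$ \textit{A prior-independent constant:}
The resulting bound is free of the smoothness and strong convexity parameters.
An example attains it up to an additive term $1/T$, where $T$ is the horizon.

\begin{table}[t]
\centering
\caption{Ingredients of the Coverage Proofs}
\label{tab:com}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|c|c|c}
\hline
 & ACI & IM-OCP & IM-OCP \\
Ingredient & \cite{abb} & \cite{wzs} & (this letter) \\ \hline\hline
sign of the update outside $[0,B]$ & used & used & used \\ \hline
strong convexity estimates & -- & used & -- \\ \hline
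expansion of $1/\eta_t$ in increments & used & used & -- \\ \hline
exchange of a double sum & used & used & -- \\ \hline
uniform bound on all suffix sums & used & used & -- \\ \hline
\end{tabular}
\end{table}

\section{Background}\label{sec:back}

\subsection{Calibration with Intermittent Feedback}
Fix a horizon $T$, a target miscoverage rate $\alpha\in[0,1]$, and an arbitrary data sequence $\{(X_t,Y_t)\}_{t=1}^T$ with \emph{scores} $r_t^*=s(X_t,Y_t)\in[0,B]$.
In round $t$, the learner holds a \emph{threshold} $r_t\in\mathbb{R}$ and outputs the set $\{y: s(X_t,y)\le r_t\}$.
The \emph{miscoverage error} is therefore $E_t=\mathbf{1}\{r_t<r_t^*\}$.

The learner sees $E_t$ only if a random bit $\obs_t$ equals one.
Conditionally on the earlier bits, this happens with a known probability $p_t>0$.
We write $p_{\min}=\min_{t\le T}p_t$, and all expectations are over these bits.
The quantity to be controlled is
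\begin{equation}\label{eq:miscov}
\MisCov(T)=\left|\E\left[\frac1T\sum_{t=1}^T E_t\right]-\alpha\right|.
\end{equation}

Throughout, the step sizes satisfy $\eta_1\ge\dots\ge\eta_T>0$, and the initial threshold satisfies $r_1\in[0,B]$.
This is the setting of \cite[Theorem 1]{wzs}, where the condition on $r_1$ and the non-negativity of the scores enter through \cite[Lemma 1]{wzs}.

\subsection{Adaptive Conformal Inference with Decaying Steps}
Under full feedback, ACI sets $r_{t+1}=r_t+\eta_t(E_t-\alpha)$.
The analysis in \cite{abb} first confines the thresholds to an interval.
It then introduces the increments $\Delta_1=1/\eta_1$ and $\Delta_\tau=1/\eta_\tau-1/\eta_{\tau-1}$, and computes
\begin{align}
\sum_{t=1}^T(E_t-\alpha)
&=\sum_{t=1}^T\Big(\sum_{\tau=1}^t\Delta_\tau\Big)\eta_t(E_t-\alpha)\nonumber\\
&=\sum_{\tau=1}^T\Delta_\tau\sum_{t=\tau}^T\eta_t(E_t-\alpha)\nonumber\\
&=\sum_{\tau=1}^T\Delta_\tau\,(r_{T+1}-r_\tau).\label{eq:abel}
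\end{align}
Finally, it bounds all the differences $r_{T+1}-r_\tau$ and evaluates $\sum_\tau|\Delta_\tau|$.
This computation also handles non-monotone step sizes.
For the non-increasing ones considered in \cite{wzs}, we will not need it.

\subsection{Intermittent Mirror Online Conformal Prediction}
Let $\ell_{1-\alpha}(r,r^*)=(\alpha-\mathbf{1}\{r<r^*\})(r-r^*)$ be the \emph{quantile loss}.
From a prior density $P$ on $[0,B]$ and a number $\sigma>0$, IM-OCP \cite{wzs} forms the regularizer
\begin{equation}\label{eq:R}
R(r)=\int_0^B\ell_{1-\alpha}(r,r^*)P(r^*)\,\mathrm{d}r^*+\frac{\sigma}{2}r^2 .
\end{equation}
The loss is $1$-Lipschitz in $r$, so we may differentiate under the integral.
With $F$ the distribution function of the prior, this gives the \emph{mirror map}
\begin{equation}\label{eq:M}
\M(r)=\nabla R(r)=F(r)-(1-\alpha)+\sigma r,
\end{equation}
which is an increasing bijection of $\mathbb{R}$.
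The thresholds of IM-OCP are defined by
\begin{equation}\label{eq:update}
\M(r_{t+1})=\M(r_t)+\eta_t(E_t-\alpha)\frac{\obs_t}{p_t}.
\end{equation}
The guarantees in \cite{wzs} are stated for constants $0<\mu\le L$ such that $R$ is $\mu$-strongly convex and $L$-smooth, i.e.,
\begin{equation}\label{eq:muL}
\mu\le\frac{\M(v)-\M(u)}{v-u}\le L\quad\text{for all }u<v .
\end{equation}

\section{Coverage via a Single Induction}
This section constructs the invariant behind the proof and then states the guarantees.

\subsection{Development of the Invariant}

\subsubsection{Dual Iterate}
Define
\begin{equation}
\theta_t=\M(r_t),\quad g_t=(E_t-\alpha)\frac{\obs_t}{p_t},\quad S_t=\sum_{i=1}^t g_i,
\end{equation}
with $S_0=0$.
The sum $S_t$ is the importance-weighted excess of errors, and the rule \eqref{eq:update} reads $\theta_{t+1}=\theta_t+\eta_tg_t$.
We stay in this coordinate for the whole proof.
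A similar monotone change of variable relates two versions of ACI in \cite{pid}.

\subsubsection{Anchor}
Round $t$ adds $\eta_tg_t$ to the dual iterate and $g_t$ to the sum.
It therefore leaves in place the point
\begin{equation}\label{eq:anchor}
\theta_{t+1}-\eta_tS_t=\theta_t-\eta_tS_{t-1},
\end{equation}
which we call the \emph{anchor}.
The anchor moves only when the step size is lowered, and it then moves \emph{toward the iterate}.
Hence it cannot escape from an interval that holds the iterates, while its distance $\eta_t|S_t|$ from the iterate is the quantity we wish to bound.

The anchor itself is a known object.
It is the center of the regularizer when gradient descent is written as proximal follow-the-regularized-leader \cite{mcmahan}, and expanding it in terms of all past iterates gives back \eqref{eq:abel}.
The simplification consists in carrying it through the induction, so that it never has to be expanded.

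\subsection{Theoretical Guarantees}
All proofs are given in the appendices. Set
\begin{equation}
W=\M(B)-\M(0),\qquad \varpi=\max_{1\le t\le T}\frac{\eta_t}{p_t},
\end{equation}
and let $\eta_0=\eta_1$. The invariant is the following.

\begin{lemma}\label{lem:inv}
For every realization of the feedback and every $t\in\{0,\dots,T\}$, both $\theta_{t+1}$ and $\theta_{t+1}-\eta_tS_t$ belong to
\begin{equation}
\mathcal{I}=\big[\M(0)-\alpha\varpi,\ \M(B)+(1-\alpha)\varpi\big].
\end{equation}
\end{lemma}

Subtracting the two points and taking the expectation yields the main result.

\begin{theorem}\label{thm:cov}
For any non-increasing positive step sizes and any increasing bijection $\M$ of $\mathbb{R}$, the update \eqref{eq:update} satisfies
\begin{equation}\label{eq:new}
\MisCov(T)\le\frac{W+\varpi}{T\eta_T}.
\end{equation}
In particular, under \eqref{eq:muL},
\begin{equation}\label{eq:old}
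\MisCov(T)\le\frac{1}{T\eta_T}\left(LB+\frac{L\eta_1}{\mu p_{\min}}\right).
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is exactly \cite[Theorem 1]{wzs}.
For the mirror map \eqref{eq:M}, we have $W=1+\sigma B$ whatever the prior.
Thus \eqref{eq:new} applies even to unbounded prior densities, for which no finite $L$ exists.

For completeness, we also record the other two guarantees of \cite{wzs}.
The regret bound has the textbook mirror descent proof \cite[Ch.~6]{orabona}, for which we claim no novelty, and it plays no role in Theorem~\ref{thm:cov}.
Let $q\in[0,B]$ minimize $\sum_{t\le T}\ell_{1-\alpha}(u,r_t^*)$ over $u\in\mathbb{R}$, and define
\begin{equation}
\Reg(T)=\sum_{t=1}^T\left(\E\Big[\ell_{1-\alpha}(r_t,r_t^*)\frac{\obs_t}{p_t}\Big]-\ell_{1-\alpha}(q,r_t^*)\right).
\end{equation}
Let also $\mathcal{B}_R(u,v)=R(u)-R(v)-\M(v)(u-v)$ and $D_T=\max_{t\le T}\mathcal{B}_R(q,r_t)$.

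\begin{theorem}\label{thm:reg}
If $R$ is $\mu$-strongly convex, then
\begin{equation}
\Reg(T)\le\frac{\E[D_T]}{\eta_T}+\frac{1}{2\mu p_{\min}}\sum_{t=1}^T\eta_t .
\end{equation}
\end{theorem}

This is \cite[Theorem 2]{wzs}, with an expectation made explicit because $D_T$ depends on the feedback.

\begin{corollary}\label{cor:rates}
Fix $c,p>0$ and $\beta\in(0,1)$, and suppose that $p_t\ge p$ for all $t$.
If $\eta_t=ct^{-\beta}$ or $\eta_t=cT^{-\beta}$, then IM-OCP has $\MisCov(T)=\mathcal{O}(T^{\beta-1})$ and $\Reg(T)=\mathcal{O}(T^{\max\{\beta,1-\beta\}})$.
\end{corollary}

\section{Analytical Examples}
This section examines Theorem~\ref{thm:cov} on instances that can be worked out by hand.

\subsection{Size of the Constant}
Take $B=1$, $\sigma=0.1$, $\eta_1=p_{\min}=0.1$, and a triangular prior, whose density has maximum $2$.
The best constants in \eqref{eq:muL} are $\mu=0.1$ and $L=2.1$.
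The factor multiplying $1/(T\eta_T)$ is then $23.1$ in \eqref{eq:old} and at most $2.1$ in \eqref{eq:new}.

\subsection{Tightness}
Take any prior, $\alpha<1$, full feedback, $r_1=0$, scores $r_t^*=B$, and the constant step size $W/((1-\alpha)T)$.
Each error raises $\theta_t$ by $W/T$, so $r_t<B$ and $E_t=1$ in all $T$ rounds.
The left-hand side of \eqref{eq:new} is $1-\alpha$, and the right-hand side is $1-\alpha+1/T$.

\subsection{Initialization}
The condition $r_1\in[0,B]$ cannot be dropped from \eqref{eq:old}.
Take the uniform prior with $L=1/B+\sigma$, so that $LB=W$.
Let $\alpha>0$, $r_1>B$, and $W'=\M(r_1)-\M(0)>W$.
With full feedback, zero scores, and the constant step size $W'/(\alpha T)$, no error occurs, and so $\MisCov(T)=\alpha$.
The right-hand side of \eqref{eq:old} is $\alpha W/W'+L/(\mu T)$, which is smaller for large $T$.
The default choice $r_1=1-\alpha$ of \cite{wzs} should thus be paired with a score bound $B\ge1-\alpha$, as can always be arranged by enlarging $B$.

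\section{Conclusion}
The coverage guarantee of IM-OCP holds because the dual iterate and its anchor stay in one interval.
Checking this takes a single induction, which uses only the monotonicity of the mirror map and of the step sizes.
With the identity map and full feedback, \eqref{eq:new} becomes $(B+\eta_1)/(T\eta_T)$, so the same induction also proves \cite[Theorem 1]{abb} with its exact constant.

\appendices

\section{Proof of Lemma~\ref{lem:inv}}\label{app:lemma}
For $t=0$, both points equal $\M(r_1)$, which is in $\mathcal{I}$ because $r_1\in[0,B]$.
Let $t\ge1$, and suppose that $\theta_t$ and $\theta_t-\eta_{t-1}S_{t-1}$ are in $\mathcal{I}$.

Since $0<\eta_t\le\eta_{t-1}$, the point $\theta_{t+1}-\eta_tS_t=\theta_t-\eta_tS_{t-1}$ lies between these two, and so it is in $\mathcal{I}$.

For $\theta_{t+1}=\theta_t+\eta_tg_t$, we look at the sign of the step, as in \cite[Lemma 4.1]{gibbs}.
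If $E_t=1$, then $r_t<r_t^*\le B$, and hence
\[
\theta_t\le\theta_{t+1}\le\M(B)+(1-\alpha)\varpi .
\]
If $E_t=0$, then $r_t\ge r_t^*\ge0$, and hence
\[
\theta_t\ge\theta_{t+1}\ge\M(0)-\alpha\varpi .
\]
In both cases $\theta_{t+1}\in\mathcal{I}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:cov}}\label{app:cov}
The interval $\mathcal{I}$ has length $W+\varpi$, so Lemma~\ref{lem:inv} gives $\eta_T|S_T|\le W+\varpi$.
The error $E_t$ is determined by $\obs_1,\dots,\obs_{t-1}$, and conditioning on these bits gives $\E[g_t]=\E[E_t]-\alpha$.
Therefore
\[
\MisCov(T)=\frac{|\E[S_T]|}{T}\le\frac{W+\varpi}{T\eta_T},
\]
which is \eqref{eq:new}.
Under \eqref{eq:muL}, we have $W\le LB$ and $L/\mu\ge1$.
Together with $\varpi\le\eta_1/p_{\min}$, this gives \eqref{eq:old}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:reg}}
Put $d_t=\mathcal{B}_R(q,r_t)\ge0$ and $\delta_t=r_{t+1}-r_t$.
Expanding the definition of $\mathcal{B}_R$, using strong convexity, and minimizing over $\delta_t$, we get
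\begin{align*}
d_t-d_{t+1}
&=\mathcal{B}_R(r_{t+1},r_t)+\eta_tg_t(q-r_{t+1})\\
&\ge\frac{\mu}{2}\delta_t^2-\eta_tg_t\delta_t+\eta_tg_t(q-r_t)\\
&\ge-\frac{\eta_t^2g_t^2}{2\mu}+\eta_tg_t(q-r_t).
\end{align*}
Since $\alpha-E_t$ is a subgradient of $\ell_{1-\alpha}(\cdot,r_t^*)$ at $r_t$,
\begin{multline*}
\big(\ell_{1-\alpha}(r_t,r_t^*)-\ell_{1-\alpha}(q,r_t^*)\big)\frac{\obs_t}{p_t}\\
\le g_t(q-r_t)\le\frac{d_t-d_{t+1}}{\eta_t}+\frac{\eta_tg_t^2}{2\mu}.
\end{multline*}
Over $t\le T$, the first terms on the right add up to at most
\[
\frac{d_1}{\eta_1}+\sum_{t=2}^Td_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{D_T}{\eta_T}.
\]
The claim follows on taking expectations, since $\E[\obs_t/p_t]=1$ and $\E[g_t^2]\le1/p_t\le1/p_{\min}$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:rates}}
Both schedules satisfy $\eta_T=cT^{-\beta}$, $\varpi\le c/p$, and $\sum_{t\le T}\eta_t\le cT^{1-\beta}/(1-\beta)$.
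The coverage rate then follows from \eqref{eq:new}.
By \eqref{eq:M}, the regularizer is strongly convex with $\mu=\sigma$.
As $\M(q)$ and $\theta_t$ both lie in $\mathcal{I}$,
\begin{align*}
\mathcal{B}_R(q,r_t)&\le\mathcal{B}_R(q,r_t)+\mathcal{B}_R(r_t,q)\\
&=(\M(q)-\theta_t)(q-r_t)\le\frac{(W+\varpi)^2}{\mu}.
\end{align*}
Thus $D_T\le(W+c/p)^2/\mu$, and the regret rate follows from Theorem~\ref{thm:reg}. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{gibbs}
I.~Gibbs and E.~Cand\`es, ``Adaptive conformal inference under distribution shift,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2106.00170.

\bibitem{abb}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates, ``Online conformal prediction with decaying step sizes,'' in \emph{Proc. ICML}, PMLR 235, pp.~1616--1630, 2024, arXiv:2402.01139.

\bibitem{zhao}
M.~Zhao, R.~Simmons, H.~Admoni, A.~Ramdas, and A.~Bajcsy, ``Conformalized interactive imitation learning: Handling expert shift and intermittent feedback,'' arXiv:2410.08852, 2024.

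\bibitem{wzs}
B.~Wang, M.~Zecchin, and O.~Simeone, ``Mirror online conformal prediction with intermittent feedback,'' arXiv:2503.10345, 2025.

\bibitem{rzt}
J.~V. Romano, M.~Zaffran, and R.~J. Tibshirani, ``Momentum smooths the path to gradient equilibrium,'' arXiv:2611.40286, 2026.

\bibitem{ajt}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani, ``Gradient equilibrium in online learning: Theory and applications,'' arXiv:2501.08330, 2025.

\bibitem{ldo}
T.~Liu, E.~Dobriban, and F.~Orabona, ``Online conformal prediction via universal portfolio algorithms,'' arXiv:2602.03168, 2026.

\bibitem{pid}
A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani, ``Conformal PID control for time series prediction,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2307.16895.

\bibitem{mcmahan}
H.~B. McMahan, ``Follow-the-regularized-leader and mirror descent: Equivalence theorems and $L_1$ regularization,'' in \emph{Proc. AISTATS}, 2011.

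\bibitem{orabona}
F.~Orabona, ``A modern introduction to online learning,'' arXiv:1912.13213, 2019.

\end{thebibliography}

\end{document}
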